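# Optimal Convergence Rates in Plant Time for Model-Free Steady-State Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many time steps of an unknown contracting system are needed to locate its optimal constant input within distance $\epsilon$, as $\epsilon\to0$. Let $n$ be the number of inputs and $\tau$ the time constant of the system. For strongly convex steady-state costs with Lipschitz continuous gradient and fixed condition number, the answer is $\Theta(\tau n|\ln\epsilon|^2)$. Linear convergence in time is therefore impossible on this class. If the Hessian is $\nu$-Hölder continuous, the answer is $\Theta\big(\tau n\nu^{-1}\ln(2+\nu n)|\ln\epsilon|\big)$, with absolute constants. The factor $\ln n$ is necessary even for quadratic costs. The upper bounds are attained by deterministic methods that use an inexact oracle with unknown error constant. The lower bounds hold for all randomized controllers, including those that observe the whole state and change the input at every step.

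## 1 Introduction

Model-free steady-state optimization seeks the constant input that minimizes the equilibrium cost of a system whose dynamics are unknown. One approach holds each trial input until the system has nearly settled, and passes the measured cost to a derivative-free method [14, 6]. Another updates the input during the transient, as in model-free feedback optimization [7, 10] and extremum seeking. Exponentially convergent extremum seeking schemes are known for static maps [17].

Grapiglia [6] showed that, for a contraction with factor $L_\varphi$, the first approach gives an oracle whose error is at most $C\delta$. Here $\delta$ is a chosen tolerance and $C$ is unknown. A call takes about $\tau\ln(1/\delta)$ time steps, where $\tau=1/|\ln L_\varphi|$. The iterations of his inexact Stochastic Three Points method thus become longer as the method advances [6, Remark 3.7]. In his nonconvex bound $\tilde{\mathcal O}(n\epsilon^{-2})$, this costs only a logarithm. For a strongly convex cost it changes the type of convergence, since a linear rate in iterations becomes a rate $e^{-c\sqrt t}$ in time steps.

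We ask whether any controller can converge linearly *in time*, for example by exploiting warm starts or transients, and at what rate. The answer is as follows.

| Strongly convex steady-state cost | Optimal number of time steps as $\epsilon\to0$ |
|---|---|
| Lipschitz gradient, fixed condition number | $\Theta\big(\tau n\ln^2(1/\epsilon)\big)$ |
| $\nu$-Hölder Hessian, $0<\nu\le1$ | $\Theta\big(\tau n\,\nu^{-1}\ln(2+\nu n)\ln(1/\epsilon)\big)$ |
| Quadratic, $n\ge8$ | $\Theta\big(\tau n\ln n\,\ln(1/\epsilon)\big)$ |

In the last two rows the constants are absolute. In particular, they do not depend on the condition number or on the dimension of the state.

The closest lower bounds known to us count exact function values [3, 18]. Dorn et al. [3] obtain $\Theta(n\ln(1/\epsilon))$ values for a fixed condition number in $(1,2]$, and $\Theta(n^2)$ values for quadratics at high accuracy. These counts do not involve settling time, and multiplying them by the duration of a call does not give a valid lower bound. For quadratics it would predict $\tau n^2\ln(1/\epsilon)$. Accuracy schedules for given methods are optimized in [15, 13], and gradient oracles whose cost is a power of the inverse error are treated in [11].

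Our method combines precision doubling [1], Kiełbasiński's binary cascade of iterative refinements [9], and the reuse of finite-difference Hessians [12, 2]. The main contribution is the lower bounds, which show that no controller beats this combination by more than a constant factor.

Section 2 gives the methods and their analysis. Section 3 constructs the systems used in the lower bounds. Section 4 rules out linear convergence for Lipschitz gradients, and Section 5 proves that the logarithm of the dimension is necessary.

## 2 A Variable-Accuracy Method and its Complexity Analysis

Consider the system

$$x_t=\varphi(x_{t-1},u_t),\qquad t=1,2,\ldots,$$

with states $x_t\in\mathbb R^p$ and inputs $u_t\in\mathbb R^n$. Let $x^*(u)$ be its steady state under the constant input $u$. Given a differentiable nonnegative function $F$, we want to minimize $f(u)=F(x^*(u),u)$. We assume:

**A1.** For every $u$, $\varphi(\cdot,u)$ is $L_\varphi$-Lipschitz with $L_\varphi\in(0,1)$, and $F(\cdot,u)$ is $L_F$-Lipschitz.

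**A2.** $f$ is $\mu$-strongly convex, $\nabla f$ is $L$-Lipschitz, and the minimizer satisfies $\|u^*\|\le1$.

**A3.** $\|x^*(u)-x_0\|\le M$ whenever $\|u\|\le4$.

Some results also use the following assumption, with $\nu\in(0,1]$:

**A4.** $\|\nabla^2f(u)-\nabla^2f(u')\|\le H\|u-u'\|^\nu$ for all $u,u'$.

A *controller* knows $F$, $\epsilon$ and all these constants, but not $\varphi$. It chooses $u_t\in\mathbb R^n$ as a Borel function of a random seed and of $x_0,\ldots,x_{t-1}$. After $T$ steps it returns a point $\hat u$, and it *succeeds* if $\|\hat u-u^*\|\le\epsilon$.

Let $T_0(\epsilon)$ be the least $T$ for which some controller succeeds with probability at least $1/2$ on every instance satisfying A1–A3, with $p$ arbitrary. Define $T_\nu(\epsilon)$ in the same way for A1–A4, and $T_Q(\epsilon)$ for A1–A3 with $f$ quadratic. We write

$$\tau=1/|\ln L_\varphi|,\qquad N=\ln(1/\epsilon).$$

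The dimension $n$ and the constants in A1–A4 are fixed. Thresholds such as "$N$ large", and the symbols $O(\cdot)$ and $o(\cdot)$ inside proofs, may depend on them. They never depend on the instance or the controller.

We use the oracle of [6, Algorithm 2]. Starting from the current state, it holds the input $u$ until $\|x_t-x_{t-1}\|\le\delta$, and returns $f_\delta(u)=F(x_t,u)$. For $a>0$, define the gradient estimate

$$[g(u,a)]_i=e^{a}\big(f_\delta(u+e^{-a}\mathbf e_i)-f_\delta(u)\big),\qquad \delta=e^{-2a},\quad i=1,\ldots,n.$$

Our first lemma records its accuracy and its cost.

**Lemma 2.1.** *Suppose that A1–A3 hold, and that the system is used only to compute estimates $g(u,a)$ with $\|u\|\le3$ and $a$ large. Then each estimate takes at most $5n\tau a$ time steps and satisfies $\|g(u,a)-\nabla f(u)\|\le C_1e^{-a}$, where $C_1$ is a constant.*

*Proof.* As in [6, Lemmas 3.3 and 3.4], contraction implies that a call ends within $L_\varphi\delta/(1-L_\varphi)$ of the steady state. Hence $|f_\delta(u)-f(u)|\le C\delta$ with $C=L_FL_\varphi/(1-L_\varphi)$, and we can take $C_1=\sqrt n(L/2+2C)$.

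By A3, every call starts within $M'=2M+L_\varphi/(1-L_\varphi)$ of its steady state. Its $j$th state increment is at most $2M'L_\varphi^{j-1}$. So it takes at most $2\tau a+O(1)$ steps, and there are $n+1\le2n$ calls. □

The first method is gradient descent with these estimates.

**Algorithm 1.** $\texttt{Descent}(s,\hat L,\hat\mu)$

**Step 0.** Set $u:=0$.

**Step 1.** Repeat $\lceil2s\hat L/\hat\mu\rceil$ times the update $u:=u-g(u,2s)/\hat L$. Return $u$.

**Lemma 2.2.** *Suppose that A1–A3 hold. For $s$ large, and for all $\hat L\ge L$ and $0<\hat\mu\le\mu$, Algorithm 1 returns a point within $e^{-s}$ of $u^*$ in at most $30(\hat L/\hat\mu)n\tau s^2$ time steps.*

*Proof.* An exact gradient step multiplies the distance to $u^*$ by at most $1-\mu/\hat L$. By induction, the distance after $i$ updates is at most $(1-\mu/\hat L)^i+C_1e^{-2s}/\mu$. In particular, all iterates have norm at most $3$. The final distance is at most $(1+C_1/\mu)e^{-2s}\le e^{-s}$. There are at most $3s\hat L/\hat\mu$ updates, each costing at most $10n\tau s$. □

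Under A4, the next procedure doubles the number of correct digits. It measures the full Hessian only at low accuracy, and corrects it with Hessian-vector products at several higher accuracies.

**Algorithm 2.** $\texttt{Double}(\bar u,s)$

**Step 0.** Set $d=\max\{0,\lceil\log_2(\nu n)\rceil\}$ and $a_j=2^{j-d}s$ for $j=0,\ldots,d$. Define $\mathrm{Prod}_j(0)=0$ and, for $v\neq0$,

$$\mathrm{Prod}_j(v)=\|v\|e^{a_j}\Big[g\big(\bar u+e^{-a_j}v/\|v\|,\,2a_j\big)-g(\bar u,2a_j)\Big].$$

**Step 1.** Compute the matrix $B$ with columns $\mathrm{Prod}_0(\mathbf e_i)$, and define $\mathrm{Solve}_0(r)=B^{-1}r$. For $j\ge1$, define $\mathrm{Solve}_j(r)=v_1+v_2$, where

$$v_1=\mathrm{Solve}_{j-1}(r),\qquad r_1=r-\mathrm{Prod}_j(v_1),\qquad v_2=\mathrm{Solve}_{j-1}(r_1).$$

**Step 2.** Set $u:=\bar u$. Repeat $\lceil3/\nu\rceil$ times the update $u:=u-\mathrm{Solve}_d(g(u,3s))$. Return $u$.

**Lemma 2.3.** *Suppose that A1–A4 hold, $s$ is large, and $\|\bar u-u^*\|\le e^{-s}$. Then Algorithm 2 returns a point within $e^{-2s}$ of $u^*$ in at most $80(1+d)n\tau s/\nu$ time steps.*

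*Proof.* Let $A=\nabla^2f(u^*)$ and $q_j=e^{-\nu a_j/2}$, so that $q_j=q_{j-1}^2$. The segment used by $\mathrm{Prod}_j$ lies within $2e^{-a_j}$ of $u^*$. By A4 and Lemma 2.1, for $s$ large,

$$\|\mathrm{Prod}_j(v)-Av\|\le2(H+C_1)q_j^2\|v\|\le\frac{\mu q_j}{16\sqrt n}\|v\|. \tag{1}$$

We claim that

$$\|A\,\mathrm{Solve}_j(r)-r\|\le\tfrac14q_j\|r\|. \tag{2}$$

By (1), $\|B-A\|\le\mu q_0/16$, so $\|B^{-1}\|\le2/\mu$ and (2) holds for $j=0$. Suppose that it holds for $j-1$. Then $\|v_1\|\le2\|r\|/\mu$, and (1) gives $\|r_1-(r-Av_1)\|\le q_j\|r\|/8$. Thus $\|r_1\|\le q_{j-1}\|r\|/2$, and

$$\|A(v_1+v_2)-r\|\le\|Av_2-r_1\|+\|r_1-(r-Av_1)\|\le\tfrac18q_j\|r\|+\tfrac18q_j\|r\|.$$

This proves (2).

Consider an update in Step 2 with $\Delta=\|u-u^*\|\le e^{-s}$, and put $r=g(u,3s)$. Then

$$\|r-A(u-u^*)\|\le He^{-\nu s}\Delta+C_1e^{-3s},\qquad\|r\|\le L\Delta+C_1e^{-3s}.$$

By (2), the new distance satisfies $\mu\Delta^+\le(H+L)e^{-\nu s/2}\Delta+2C_1e^{-3s}$. For $s$ large this gives $\Delta^+\le\max\{e^{-\nu s/3}\Delta,e^{-2s}\}$, so $\lceil3/\nu\rceil$ updates suffice.

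One call to $\mathrm{Prod}_j$ costs at most $20n\tau a_j$. Since $2^d\ge\nu n$, computing $B$ costs at most $20n\tau s/\nu$. A call to $\mathrm{Solve}_d$ makes $2^{d-j}$ calls to $\mathrm{Prod}_j$ for each $j=1,\ldots,d$. Hence each of the at most $4/\nu$ updates costs at most $(15+20d)n\tau s$. Adding these costs gives the result. □

We can now state the upper bounds.

**Theorem 2.4.** *For $N$ large and $\nu\in(0,1]$ fixed,*

$$T_0(\epsilon)\le30\frac L\mu\,\tau nN^2,\qquad T_\nu(\epsilon)\le250\,\frac{\tau n\ln(2+\nu n)}{\nu}N.$$

*The second bound is attained by a deterministic method whose only parameters are $\epsilon$ and $\nu$.*

*Proof.* For the first bound, run $\texttt{Descent}(N,L,\mu)$.

For the second, choose an integer $i$ with $s_0=2^{-i}N\in[N^{1/5},2N^{1/5})$, and run $\texttt{Descent}(s_0,s_0,1/s_0)$. For $N$ large Lemma 2.2 applies, and the cost is $O(s_0^4)=o(N)$. Then apply Algorithm 2 with $s=s_0,2s_0,\ldots,N/2$. The total cost is at most $81(1+d)n\tau N/\nu$, and $1+d\le3\ln(2+\nu n)$. □

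## 3 Contracting Systems that Hide Their Steady State

Call $f$ *admissible* if it is $\frac12$-strongly convex, $\nabla f$ is $\frac32$-Lipschitz, $\|\nabla f(0)\|\le\frac12$, and $|f(0)-1|\le\frac14$. Then $\|u^*\|\le1$ and $f\ge\frac12$. We realize every such $f$ as the steady-state cost of a system that blurs its output according to how far the input has recently moved.

Let $\Gamma(u)=\max\{1,\|u\|\}u$ and $G=f\circ\Gamma^{-1}$. The bijection $\Gamma$ is the identity on the unit ball. Off the unit sphere, its Jacobian has an inverse of norm at most $1/\max\{1,\|u\|\}$. Since $\|\nabla f(u)\|\le2\max\{1,\|u\|\}$, the function $G$ is $2$-Lipschitz.

A *node* is a pair $(h,v)$ with $h\in2^{\mathbb Z}$ and $v\in h\mathbb Z^n$. Given numbers $\omega(h,v)\in[-1,1]$, assign to each node the value

$$Y(h,v)=G(v)+h\,\omega(h,v). \tag{3}$$

For $h\in2^{\mathbb Z}$, let $\Psi(\cdot,h)$ be the piecewise multilinear interpolant of $Y(h,\cdot)$. Interpolate linearly in $h$ between consecutive powers of two, and set $\Psi(\cdot,0)=G$.

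Put $\rho=L_\varphi^2=e^{-2/\tau}$ and $\lambda=(1-L_\varphi)/(9\sqrt n)$. For $x=(z,w,y)\in\mathbb R^n\times\mathbb R\times\mathbb R$, define $\varphi(x,u)=(z^+,w^+,y^+)$ by

$$z^+=\Gamma(u),\qquad w^+=\rho\max\{|w|,\|\Gamma(u)-z\|\},\qquad y^+=\Psi(z^+,\lambda w^+). \tag{4}$$

Take $x_0=(0,1,0)$. Let $F(x,u)=|y|$ if $|y|\ge\frac12$, and $F(x,u)=y^2+\frac14$ otherwise.

**Lemma 3.1.** *For every admissible $f$ and every choice of $\omega$, system (4) has steady-state cost $f$. It satisfies A1–A3 with $\mu=\frac12$, $L=\frac32$, $L_F=1$ and $M=25$.*

*Proof.* For $h\in2^{\mathbb Z}$ we have $|\Psi(z,h)-G(z)|\le(2\sqrt n+1)h\le3\sqrt n\,h$. Hence $\Psi(z,\cdot)$ is $9\sqrt n$-Lipschitz on $[0,\infty)$. The map $x\mapsto w^+$ is $\rho$-Lipschitz, and $z^+$ does not depend on $x$. So $\varphi(\cdot,u)$ has Lipschitz constant at most

$$\rho(1+9\sqrt n\lambda)=L_\varphi^2(2-L_\varphi)\le L_\varphi.$$

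Its fixed point is $(\Gamma(u),0,f(u))$, where $F$ equals $f(u)$. For $\|u\|\le4$ we have $\|\Gamma(u)\|\le16$ and $f(u)\le16$, which gives A3. □

Along any trajectory, $z_t$ and $w_t>0$ depend only on the inputs, and

$$w_t\ge\rho w_{t-1},\qquad\|z_t-z_{t-1}\|\le w_t/\rho. \tag{5}$$

The coordinate $y_t$ is a combination of the values at $2^{n+1}$ nodes. These nodes and their coefficients are determined by $(z_t,w_t)$, using half-open cells to break ties. Each of the nodes satisfies $h\ge\lambda w_t/2$ and $\|v-z_t\|\le\sqrt n\,h$.

We say that a node is *sampled* at the first step that uses it. A run of $T$ steps is then a function of the seed and of at most $2^{n+1}T$ samples (3). The next lemma locates these samples.

**Lemma 3.2.** *Let $(h,v)$ be sampled at step $t\le T$. Let $1\le s\le T$ and $\Lambda\ge1$, and suppose that $w_i\le\Lambda w_t$ for all $i$ between $s$ and $t$, inclusive. Then*

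$$\|v-z_s\|\le KT\Lambda h,\qquad K=\sqrt n+2/(\lambda\rho).$$

*Proof.* By (5), $\|z_t-z_s\|\le T\Lambda w_t/\rho\le2T\Lambda h/(\lambda\rho)$. Add $\|v-z_t\|\le\sqrt n\,h$. □

## 4 A Lower Bound that Excludes Linear Convergence

We use nested random perturbations of a quadratic. Constructions of this type give the exact-value bound in [3, Theorem 2.5]. Here we must also show that a whole settling period reveals no more than one function value.

Fix $\nu\in[0,1]$. Let $\chi$ be a fixed smooth function of $\|u\|^2$, equal to $1$ for $\|u\|\le\frac12$ and to $0$ for $\|u\|\ge1$. There is an absolute constant $c_\chi\ge1$ that bounds the operator norms of the first three derivatives of $\chi(u)\langle\xi,u\rangle$ for all $\|\xi\|\le2$. Put $\beta=1/(9c_\chi)$ and $\gamma=\ln(60/\beta)$.

Let $\xi_0,\xi_1,\ldots$ be independent, each with law $\mathcal N(0,I/n)$ conditioned on $\|\xi_j\|\le2$. Starting from $r_0=1$ and $c_0=0$, set

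$$\eta_j=\beta r_j^{1+\nu},\qquad c_{j+1}=c_j+\eta_j\xi_j,\qquad r_{j+1}=\eta_j/60.$$

Let $B_j$ be the closed ball with center $c_j$ and radius $r_j$. Define

$$\psi_j(u)=\eta_j\,\chi\Big(\frac{u-c_j}{r_j}\Big)\langle\xi_j,u-c_j\rangle,\qquad f(u)=1+\tfrac12\|u\|^2-\sum_{j\ge0}\psi_j(u). \tag{6}$$

**Lemma 4.1.** *The function (6) is admissible, and it satisfies A4 with $H=1$ if $\nu>0$. For each $j$, we have $B_{j+1}\subset B_j$ and $\|u^*-c_j\|\le r_j/4$. The tail $\psi_{\ge j}=\sum_{i\ge j}\psi_i$ is $r_j$-Lipschitz and vanishes outside $B_j$.*

*Proof.* Since $\|c_{j+1}-c_j\|+r_{j+1}\le r_j/4$, the ball $B_{j+1}$ lies within $r_j/4$ of $c_j$, where $\psi_j$ is affine. Thus the Hessians $\nabla^2\psi_j$ have disjoint supports. Each has norm at most $r_j^\nu/9$ and Lipschitz constant at most $r_j^{\nu-1}/9$, hence $\nu$-Hölder constant at most $2/9$. At any pair of points, at most two of them are nonzero.

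The partial sums in (6) therefore have the required curvature and Hölder bounds. These pass to the limit, because the series converges in $C^1$, and in $C^2$ when $\nu>0$.

The tail has Lipschitz constant at most $c_\chi\sum_{i\ge j}\eta_i\le2r_j/9$. For $j=0$, this also gives the conditions on $f(0)$ and $\nabla f(0)$. Finally, $c_\infty=\lim c_j$ lies in every $B_j$, and $\nabla f(c_\infty)=c_\infty-\sum_j\eta_j\xi_j=0$. □

**Theorem 4.2.** *Consider system (4) with $f$ given by (6), and with the $\omega(h,v)$ independent and uniform on $[-1,1]$. For $N$ large, any controller that uses at most*

$$\frac{\tau nN^2}{768(\nu N+\gamma)} \tag{7}$$

*time steps succeeds with probability at most $2^{-\ell}+e^{-N/40}$, for some $\ell\ge\max\{2,\,N/(2(\nu N+\gamma))\}$.*

*Proof.* The numbers $s_j=\ln(1/r_j)$ satisfy $s_{j+1}=(1+\nu)s_j+\gamma$. Let $j_0$ be the first index with $s_{j_0}\ge N/16$, let $j_1$ be the last index with $r_{j_1}\ge2\epsilon$, and put $\ell=j_1-j_0$. Since $s_{j_0}\le N/8+\gamma$, for $N$ large we have $\ell\ge2$ and

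$$(\ell+1)(\nu N+\gamma)\ge s_{j_1+1}-s_{j_0}\ge3N/4.$$

This gives the stated bound on $\ell$. By Lemma 4.1, success implies $\hat u\in B_{j_1}$.

Set $n'=\lceil n/2\rceil$, $m=\lceil\tau N/64\rceil$ and $W=\lfloor\ell n'/2\rfloor\ge\ell n/6$. Then $T=Wm$ is at least (7), and $T=O(N^2)$. We may assume that the controller uses exactly $T$ steps and afterwards applies $\hat u$ forever. Divide time into *windows* of $m$ steps. The *anchor* $\bar z$ of a window is the value of $z_t$ at its first step.

We define a modified experiment with a stage counter $j$, initially $j_0$.

1. At the start of a window, while $j<j_1$ and $\bar z\in B_{j+1}$, declare stage $j$ *lucky* and increase $j$.
2. During the window, if $j<j_1$, replace the term $\psi_{\ge j}(v)$ in each new sample (3) by $\psi_j(\bar z)$. A node that is used again keeps its first value.
3. When $n'$ windows have been completed in the same stage $j<j_1$, increase $j$.

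Rule 2 makes sense because every $\psi_i$ is supported in the unit ball, so that $\psi_i\circ\Gamma^{-1}=\psi_i$.

We first compare the two experiments. In rule 2 we have $\bar z\notin B_{j+1}$, so $\psi_j(\bar z)=\psi_{\ge j}(\bar z)$. By (5), Lemma 3.2 applies from the first step of the window with $\Lambda=\rho^{-(m-1)}\le e^{N/32}$. The sample therefore changes by at most

$$r_j\|v-\bar z\|\le KTe^{-N/32}h.$$

Given the vectors $\xi_i$, the seed and the earlier samples, a new sample is uniform on an interval of length $2h$ in both experiments. Coupling the samples one at a time, the first $T$ steps of the two experiments agree except with probability at most $2^{n}KT^2e^{-N/32}\le e^{-N/40}$.

Next we show that, in the modified experiment,

$$\Pr(\text{stage }j\text{ is lucky}\mid\text{seed},\ \omega,\ \xi_0,\ldots,\xi_{j-1})\le1/16. \tag{8}$$

The conditioning determines $c_j$ and the run up to the start of stage $j$. Continue this stage for $n'$ windows while ignoring rule 1. This continuation agrees with the modified experiment until an anchor first falls in $B_{j+1}$. Its $i$th anchor $\bar z_i$ depends on $\xi_j$ only through the $i-1$ adaptively chosen linear forms $\psi_j(\bar z_1),\ldots,\psi_j(\bar z_{i-1})$. Also,

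$$\bar z_i\in B_{j+1}\iff\|\xi_j-(\bar z_i-c_j)/\eta_j\|\le1/60.$$

Suppose first that $\xi_j$ has the untruncated law $\mathcal N(0,I/n)$. Given these forms, it is Gaussian with covariance $I/n$ on an affine subspace of dimension $D\ge n-i+1\ge n/2$. A ball of radius $r$ in that subspace has volume at most $(2\pi er^2/D)^{D/2}$. Bounding the density by its maximum, the event has probability at most

$$\big(en/(3600D)\big)^{D/2}\le25^{-(n-i+1)}.$$

The sum over $i$ is at most $1/24$. Conditioning on $\|\xi_j\|\le2$ multiplies probabilities by at most $4/3$. This proves (8).

Finally, suppose that $\hat u\in B_{j_1}$. Then every stage not finished within $W$ windows is declared lucky at the start of window $W+1$. Each stage that is not lucky takes $n'$ windows, so at least $\ell-W/n'\ge\ell/2$ stages are lucky. By (8) and a union bound over sets of stages, this has probability at most $2^\ell16^{-\ell/2}=2^{-\ell}$. □

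The random system above does not depend on $\epsilon$. We can therefore rule out linear convergence along individual trajectories.

**Corollary 4.3.** *Let $\nu=0$ in Theorem 4.2. Consider any controller that runs forever and produces an estimate $\hat u_t$ after each step. Almost surely,*

$$\|\hat u_t-u^*\|>\exp\Big(-\sqrt{768\gamma\,t/(\tau n)}\Big)\quad\text{for all sufficiently large }t.$$

*Proof.* Apply Theorem 4.2 with $N=\sqrt{768\gamma t/(\tau n)}$. The bounds $2^{-N/(2\gamma)}+e^{-N/40}$ are summable in $t$, so the Borel–Cantelli lemma applies. □

## 5 A Lower Bound with the Logarithm of the Dimension

We now hide the Hessian in independent random layers of different sizes. Layer $R$ will force about $nR$ waits, each of length at least a constant times $\tau N/(\nu R)$. Summing over the layers gives a harmonic series.

A controller may interrupt and resume its waits, so we first need a way to count them. Given $b>0$, call $t_1<t_2<t_3$ a *$b$-peak* if $w_{t_2}>e^b\max\{w_{t_1},w_{t_3}\}$. Divide $\{1,\ldots,T\}$ greedily into *$b$-blocks*: a new block starts at the first step whose addition to the current block would create a $b$-peak in it. The numbers $\pi_t$ in the next lemma are a version of the persistence of local maxima [4].

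**Lemma 5.1.** *For every trajectory of (4), there are $\pi_1,\ldots,\pi_T\ge0$ with $\sum_t\pi_t\le2T/\tau$ such that, for every $b>0$, the number of $b$-blocks is at most $1+\#\{t:\pi_t>b\}$.*

*Proof.* Let $a_t=\ln w_t$. For a level $y\in\mathbb R$, consider the maximal runs of consecutive indices on which $a_t>y$. In each run that does not contain $T$, mark the first maximizer of $a_t$. Let $\pi_t$ be the Lebesgue measure of the set of levels at which $t$ is marked.

The number of marks at level $y$ is $\#\{t<T:a_t>y\ge a_{t+1}\}$. Integrating over $y$ and using (5) gives

$$\sum_t\pi_t=\sum_{t<T}\max\{a_t-a_{t+1},0\}\le2T/\tau.$$

Each block after the first starts at the last index of a $b$-peak $(t_1,t_2,t_3)$, with $t_1$ in the preceding block. The open intervals $(t_1,t_3)$ obtained in this way are disjoint. The first maximizer $t$ of $a$ on such an interval is marked at every level in $[\max\{a_{t_1},a_{t_3}\},a_t)$. Hence $\pi_t>b$. □

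The second ingredient is an anticoncentration estimate for rational matrix functions. Its proof is modeled on Wegner's resolvent estimate [16]. For a related scalar inequality, see [8].

**Lemma 5.2.** *Let $\xi$ be a standard Gaussian vector. Let $Q(\xi)$ be a real rectangular matrix whose entries are ratios of polynomials of degree at most $n$, with a common nonzero denominator. Given $\theta>0$, let $\Pi_1(\xi)$ and $\Pi_2(\xi)$ be the spectral projectors of $QQ^T$ and $Q^TQ$ for the interval $[0,\theta^2]$. Then*

$$E\Big(\max_{\|\zeta\|\le1}\|\Pi_1(\partial_\zeta Q)\Pi_2\|\Big)\le C_2\theta,$$

*where $C_2$ depends only on $n$ and on the dimensions of $\xi$ and $Q$.*

*Proof.* In this proof, implied constants depend only on those quantities. Set

$$\mathcal H=\begin{pmatrix}0&Q\\Q^T&0\end{pmatrix},\qquad\mathcal G=(\mathcal H-\mathrm i\theta I)^{-1},$$

so that $\|\mathcal G\|\le1/\theta$. On almost every line parallel to the $j$th axis, the real and imaginary parts of the entries of $\mathcal G$ are rational functions of degree $O(1)$, bounded by $1/\theta$. Each has $O(1)$ intervals of monotonicity, and so has total variation $O(1/\theta)$. The normal density is at most $1$, so $E\|\partial_j\mathcal G\|=O(1/\theta)$.

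The matrix $\Pi=\operatorname{diag}(\Pi_1,\Pi_2)$ is the spectral projector of $\mathcal H$ for $[-\theta,\theta]$. Since

$$\partial_j\mathcal H=-(\mathcal H-\mathrm i\theta I)(\partial_j\mathcal G)(\mathcal H-\mathrm i\theta I),$$

we get $\|\Pi(\partial_j\mathcal H)\Pi\|\le2\theta^2\|\partial_j\mathcal G\|$. Take expectations and sum over $j$. □

Let $\mathbb S$ be the space of symmetric $n\times n$ matrices with the Frobenius inner product, and let $k=\lfloor n/4\rfloor\ge1$. For a positive definite operator $P$ on $\mathbb S$ and $u\in\mathbb R^n$, define the linear map

$$J_P(u):\mathbb S\to\mathbb R^n,\qquad J_P(u)\zeta=(P^{-1/2}\zeta)\,u.$$

We write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values.

If $P$ is the posterior precision of a Hessian layer, the singular values of $J_P(u^*)$ measure the remaining uncertainty in the minimizer. The next lemma shows that uncertainty in $k$ directions forces uncertainty in $2k$ directions at a smaller scale, as long as most of the layer is unknown.

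**Lemma 5.3.** *Let $\xi$ be a standard Gaussian element of $\mathbb S$. Fix $\bar A\in\mathbb S$, $\alpha>0$ and $\bar c\in\mathbb R^n$, and put*

$$A=\bar A+\alpha P^{-1/2}\xi,\qquad u^*=A^{-1}\bar c,\qquad J=J_P(u^*).$$

*There is $C_3$, depending only on $n$, such that the following hold for all $\theta,\theta'>0$.*

*(a) If $P\preceq2I+Z$, where $Z\succeq0$ has rank at most $k(k-1)$, then*

$$\Pr\big(\|A\|\le2,\ \sigma_k(J)\ge\theta',\ \sigma_{2k}(J)\le\theta\big)\le\frac{C_3\theta}{\alpha\theta'}.$$

*(b) For every fixed $\hat u\in\mathbb R^n$,*

$$\Pr\big(\|A\|\le2,\ \sigma_1(J)\ge\theta',\ \|u^*-\hat u\|\le\theta\big)\le\frac{C_3\theta}{\alpha\theta'}.$$

*Proof.* The matrix $A$ is almost surely invertible. By Cramer's rule, $u^*$ and $J$ are rational functions of $\xi$ of the kind allowed in Lemma 5.2. Their derivatives are

$$\partial_\zeta u^*=-\alpha A^{-1}J\zeta,\qquad\partial_\zeta J=J_P(\partial_\zeta u^*). \tag{9}$$

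(a) Fix $\xi$ in the event, and let $\Pi_1,\Pi_2$ be the projectors of Lemma 5.2 for $Q=J$. Both have corank at most $2k-1$. By (9), there is a $k$-dimensional subspace $V\subset\mathbb R^n$ in which every unit vector equals $\partial_\zeta u^*$ for some $\|\zeta\|\le2/(\alpha\theta')$. The subspace $V'=\operatorname{range}(\Pi_1)\cap V^\perp$ has dimension at least $n-3k+1\ge k+1$.

Consider the matrices $B$ that map $V$ into $V'$ and vanish on $V^\perp$. They form a space of dimension at least $k(k+1)$. For $S=B+B^T$, the requirements

$$ZS=0,\qquad P^{1/2}S\in\operatorname{range}(\Pi_2)$$

are at most $k(k-1)+2k-1<k(k+1)$ homogeneous linear conditions. So some $B$ with $\|B\|=1$ satisfies them. Choose a unit vector $v\in V$ with $\|Bv\|=1$. Since $V'\perp V$, we have $Sv=Bv$ and $\|S\|_F^2=2\|B\|_F^2\le2k$. Therefore

$$\|P^{1/2}S\|_F^2\le2\|S\|_F^2\le n,\qquad\Pi_1J_P(v)\Pi_2\,(P^{1/2}S)=Bv.$$

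Thus $\|\Pi_1J_P(v)\Pi_2\|\ge1/\sqrt n$. By (9) and the choice of $V$,

$$\max_{\|\zeta\|\le1}\|\Pi_1(\partial_\zeta J)\Pi_2\|\ge\frac{\alpha\theta'}{2\sqrt n}.$$

Lemma 5.2 and Markov's inequality give (a).

(b) On this event, (9) shows that some coordinate $u_i^*$ has gradient norm at least $\alpha\theta'/(2\sqrt n)$, while $|u_i^*-\hat u_i|\le\theta$. Apply Lemma 5.2 and Markov's inequality to each $1\times1$ matrix $u_i^*-\hat u_i$, and sum over $i$. □

Combining Lemmas 5.1 and 5.3 gives the second lower bound.

**Theorem 5.4.** *Let $\mu\le\frac12$, $L\ge\frac32$, $L_F\ge1$, $H\ge1$ and $M\ge25$. Suppose that $\nu k>1$, where $k=\lfloor n/4\rfloor$. Then, for $N$ large,*

$$T_\nu(\epsilon)\ge\frac{\tau k\ln(\nu k)}{64\nu}N.$$

*For $k\ge2$, the same bound with $\nu=1$ holds for $T_Q(\epsilon)$.*

*Proof.* We treat both cases together, taking $\nu=1$ in the quadratic case. Consider a controller that uses $T$ steps and succeeds with probability at least $1/2$ on every instance of the class. We may assume $T\le N^3$.

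*The random instance.* Let $\mathcal R$ be the set of integers $R$ with $1/(4\nu)\le R\le k-1$. For $R\in\mathcal R$, put

$$\alpha_R=e^{-N/(8R)},\qquad b_R=\frac N{32\nu R},\qquad r_R=e^{-2b_R}\ge e^{-N/4}.$$

Let $\chi_R\equiv1$ in the quadratic case, and $\chi_R(u)=\chi(u/r_R)$ otherwise. Take independent standard Gaussian elements $X_R\in\mathbb S$, let $\bar c=e^{-N/2}\mathbf e_1$, and define

$$f(u)=1+\tfrac12\|u\|^2-\langle\bar c,u\rangle+\tfrac12\sum_{R\in\mathcal R}\alpha_R\chi_R(u)\langle X_Ru,u\rangle.$$

Set $A=I+\sum_R\alpha_RX_R$ and $u^*=A^{-1}\bar c$.

The event $\mathcal E=\{\max_R\|X_R\|_F\le N\}$ has probability $1-o(1)$. On $\mathcal E$, the Hessian of layer $R$ has norm $O(N\alpha_R)=o(1)$. Its $\nu$-Hölder constant is $O(N\alpha_Rr_R^{-\nu})=O(N\sqrt{\alpha_R})=o(1)$. So $f$ is admissible and belongs to the required class. Moreover,

$$\tfrac23e^{-N/2}\le\|u^*\|\le2e^{-N/2}<r_R/2,$$

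so every $\chi_R$ equals $1$ near $u^*$, and $u^*$ is the minimizer of $f$.

Let the $\omega(h,v)$ be independent $\mathcal N(0,N^{-2})$ variables clipped to $[-1,1]$. Removing the clipping changes the run with probability at most $2^{n+2}Te^{-N^2/2}=o(1)$. From now on we use unclipped samples (3), which define a run for all values of the $X_R$. In this Gaussian experiment, the event

$$\mathcal S=\mathcal E\cap\{\|\hat u-u^*\|\le\epsilon\}$$

has probability at least $1/2-o(1)$. We claim that, for each $R\in\mathcal R$,

$$\Pr\big(\mathcal S,\ \text{there are at most }kR\ \ b_R\text{-blocks}\big)=o(1). \tag{10}$$

*Information gained in a block.* Fix $R$, and write $X=X_R$, $\alpha=\alpha_R$ and $b=b_R$. Condition on the seed and on the other layers. Then $G(z)$ is a known function plus $\langle\phi(z),X\rangle$, where

$$\phi(z)=\frac{\alpha\,zz^T}{2\max\{1,\|z\|\}}\quad\text{(quadratic case)},\qquad\phi(z)=\frac\alpha2\chi(z/r_R)\,zz^T\quad\text{(otherwise)}.$$

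In both cases $\phi$ has Lipschitz constant $O(e^{-2b})$.

For $i=1,\ldots,R$, let $t_i$ be the last step of block number $ik$, or $T$ if there are fewer blocks. Put $t_0=0$. Whether a block starts at step $t$ is determined before that step's samples are drawn, so each $t_i$ is a stopping time. By Bayes' formula, the law of $X$ given the samples up to $t_i$ is Gaussian, with precision

$$P_i=I+\sum_{(h,v)\text{ sampled by }t_i}\frac{N^2}{h^2}\,\phi(v)\otimes\phi(v).$$

Consider a block, and let $s$ minimize $w_t$ over it. The block contains no $b$-peak, so Lemma 3.2 applies with $\Lambda=e^b$ to each of its samples. Hence $\|\phi(v)-\phi(z_s)\|_F=O(Te^{-b}h)$. We also have

$$\phi(v)\otimes\phi(v)\preceq2\,\phi(z_s)\otimes\phi(z_s)+2\|\phi(v)-\phi(z_s)\|_F^2\,I.$$

After weighting by $N^2/h^2$, the first terms add up to an operator of rank at most one per block. The second terms, summed over the whole run, add up to $O(N^2T^3e^{-2b})I\preceq I$. Since $P_{i-1}\succeq I$, we obtain

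$$P_i\preceq2P_{i-1}+Z_i,\qquad P_i\preceq2I+Z_i', \tag{11}$$

where $Z_i,Z_i'\succeq0$, $\operatorname{rank}Z_i\le k$, and $\operatorname{rank}Z_i'\le ik\le k(k-1)$.

*Propagation of uncertainty.* Let $J_i=J_{P_i}(u^*)$. By (11), $P_i^{-1}\succeq(2P_{i-1}+Z_i)^{-1}$, and the right-hand side differs from $\frac12P_{i-1}^{-1}$ by an operator of rank at most $k$. Weyl's inequality, applied to $J_iJ_i^T$, gives

$$\sigma_k(J_i)\ge\sigma_{2k}(J_{i-1})/\sqrt2. \tag{12}$$

Put $\theta_i=\frac14e^{-N/2}(\alpha/N)^i$. Since $J_0J_0^T=\frac12(\|u^*\|^2I+u^*u^{*T})$, we have $\sigma_{2k}(J_0)>\theta_0$ on $\mathcal E$. Also $\|A\|\le2$ on $\mathcal E$. Apply Lemma 5.3(a) to the conditional law at time $t_i$, with $\theta'=\theta_{i-1}/2$ and $\theta=\theta_i$. By (11) and (12),

$$\Pr\big(\mathcal E,\ \sigma_{2k}(J_{i-1})>\theta_{i-1},\ \sigma_{2k}(J_i)\le\theta_i\big)\le2C_3/N.$$

Summing over $i$ gives $\Pr(\mathcal E,\ \sigma_{2k}(J_R)\le\theta_R)=o(1)$.

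If there are at most $kR$ blocks, then $t_R=T$, and $\hat u$ is determined by the samples up to $t_R$. By Lemma 5.3(b), applied to the conditional law at that time,

$$\Pr\big(\mathcal S,\ t_R=T,\ \sigma_{2k}(J_R)>\theta_R\big)\le\frac{C_3\epsilon}{\alpha\theta_R}\le4C_3N^Re^{-N/4}=o(1).$$

Here we used $\alpha^{R+1}\ge e^{-N/4}$. This proves (10).

*Summation over the layers.* By (10), for $N$ large there is a trajectory with more than $kR$ $b_R$-blocks for every $R\in\mathcal R$ simultaneously. Arrange the numbers $\pi_t$ of Lemma 5.1 for this trajectory in decreasing order. Those in positions $k(R-1)+1,\ldots,kR$ exceed $b_R$. Since $\min\mathcal R=\lceil1/(4\nu)\rceil\le1/\nu$,

$$\frac{2T}\tau\ge k\sum_{R\in\mathcal R}b_R=\frac{kN}{32\nu}\sum_{R\in\mathcal R}\frac1R\ge\frac{kN}{32\nu}\ln(\nu k).$$

□

Our main result collects the upper and lower bounds.

**Theorem 5.5.** *Fix $n\ge1$, $L_\varphi\in(0,1)$, $\nu\in(0,1]$, $0<\mu\le\frac12$, $L\ge\frac32$, $L_F\ge1$, $H\ge1$ and $M\ge25$. For all sufficiently small $\epsilon$,*

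$$\frac1{768\gamma}\le\frac{T_0(\epsilon)}{\tau n\ln^2(1/\epsilon)}\le30\frac L\mu,$$

*where $\gamma$ is an absolute constant, and*

$$\frac1{4000}\le\frac{T_\nu(\epsilon)}{\tau n\,\nu^{-1}\ln(2+\nu n)\ln(1/\epsilon)}\le250. \tag{13}$$

*If $n\ge8$, then $T_Q(\epsilon)$ satisfies (13) with $\nu=1$. All the lower bounds hold already for systems with $n+2$ states.*

*Proof.* The upper bounds follow from Theorem 2.4 and $T_Q\le T_1$. The lower bound on $T_0$ follows from Lemmas 3.1 and 4.1 and Theorem 4.2, since $2^{-\ell}+e^{-N/40}<1/2$ for $N$ large.

The same results give $T_\nu(\epsilon)\ge\tau nN/(800\nu)$ for $N$ large. If $\nu n<64$, then $\ln(2+\nu n)<5$, and (13) follows. If $\nu n\ge64$, then $k\ge n/6$ and $\ln(\nu k)\ge\frac12\ln(2+\nu n)$, so (13) follows from Theorem 5.4. For quadratics with $n\ge8$, use Theorem 5.4 with $k\ge n/6$ and $k^4\ge n+2$. □

**Remark 5.6.** *By A2, the criterion $\|\nabla f(\hat u)\|\le\epsilon$ changes $\ln(1/\epsilon)$ only by an additive constant. It therefore leads to the same orders of complexity.*

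## 6 Conclusion

We determined the high-accuracy time-step complexity of strongly convex steady-state optimization for unknown contracting systems. With only a Lipschitz gradient, the logarithmic duration of the oracle calls in [6] cannot be avoided. At a fixed condition number, the best possible rate is $\exp(-\Theta(\sqrt{t/(\tau n)}))$. A Hölder Hessian restores linear convergence, and each digit then costs $\Theta(\tau n\nu^{-1}\ln(2+\nu n))$ time steps. In both regimes, methods that wait for approximate steady states are optimal up to constants among all controllers.

The results are asymptotic in $\epsilon$ for fixed $n$, and they assume exact measurements. The dependence of $T_0$ on $L/\mu$ is not determined here. The hard systems are locally Lipschitz but not differentiable, which the contraction assumption of [6] allows. The optimal rates for dynamics with a Lipschitz Jacobian remain open.

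## References

[1] R. P. Brent. *Multiple-precision zero-finding methods and the complexity of elementary function evaluation.* In Analytic Computational Complexity, Academic Press (1976), pp. 151–176.

[2] N. Doikov, G. N. Grapiglia. *First and zeroth-order implementations of the regularized Newton method with lazy approximated Hessians.* arXiv:2309.02412 (2023).

[3] Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa, A. Gasnikov. *Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems.* arXiv:2610.00345 (2026).

[4] H. Edelsbrunner, J. Harer. *Computational Topology: An Introduction.* American Mathematical Society (2010).

[5] R. A. Horn, C. R. Johnson. *Matrix Analysis*, 2nd edition. Cambridge University Press (2013). Section 4.3 contains the form of Weyl's inequality used in (12).

[6] G. N. Grapiglia. *Stochastic Three Points method with an inexact oracle and its application to steady-state optimization.* Preprint (April 2026).

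[7] Z. He, S. Bolognani, J. He, F. Dörfler, X. Guan. *Model-free nonlinear feedback optimization.* IEEE Transactions on Automatic Control 69 (2024), pp. 4554–4569.

[8] D. M. Kane. *The correct exponent for the Gotsman–Linial conjecture.* Computational Complexity 23 (2014), pp. 151–175.

[9] A. Kiełbasiński. *Iterative refinement for linear systems in variable-precision arithmetic.* BIT 21 (1981), pp. 97–103.

[10] A. Mehrnoosh, G. Bianchin. *Two-point random gradient-free methods for model-free feedback optimization.* arXiv:2509.11666 (2025).

[11] A. Paing, A. Jacot. *Convex optimization is free when accuracy is expensive.* arXiv:2609.35418 (2026).

[12] V. E. Shamanskii. *A modification of Newton's method.* Ukrainian Mathematical Journal 19 (1967), pp. 118–122.

[13] A. Suvorikova, I. Pavlov, A. Vasin, G. Bychkov, A. Antsiferova, D. Dvinskikh, A. Gasnikov. *Wall-clock complexity for zeroth-order optimization with tunable oracle fidelity.* arXiv:2605.31346 (2026).

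[14] A. R. Teel, D. Popović. *Solving smooth and nonsmooth multivariable extremum seeking problems by the methods of nonlinear programming.* American Control Conference (2001).

[15] G. Van Dessel, F. Glineur. *Optimal inexactness schedules for tunable oracle-based methods.* Optimization Methods and Software (2024).

[16] F. Wegner. *Bounds on the density of states in disordered systems.* Zeitschrift für Physik B 44 (1981), pp. 9–15.

[17] C. T. Yilmaz, M. Diagne, M. Krstić. *Exponential extremum seeking with unbiased convergence.* IEEE Conference on Decision and Control (2023).

[18] W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin. *Near-optimal exact-value zeroth-order complexity for smooth strongly convex optimization.* arXiv:2609.18728 (2026).
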